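# A Polynomial-Time Membership-Query Algorithm for Learning Unambiguous Context-Free Grammars with Respect to Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a membership-query algorithm that learns the strings of length $n$ generated by an arbitrary unambiguous context-free grammar, with respect to the uniform distribution or any other product distribution. In particular, it learns deterministic pushdown automata. The running time is polynomial in $n$, the size of the grammar, and the inverse of the error. The algorithm sees no parse trees, chooses its queries nonadaptively, and outputs a circuit rather than a grammar. We extend it to Boolean combinations of a constant number of grammars of constant ambiguity, and to every distribution generated by a weighted context-free grammar that is given to the learner. The algorithm applies boosting recursively, with the predictions of one level serving as labels for the next. Its main tool is a matrix predictor that magnifies errors in its labels by only a constant factor, independent of the rank.

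## 1 Introduction

Suppose that Bob has written a parser, in the form of a deterministic pushdown automaton, and challenges Alice to copy it. Alice may hand Bob one list of strings of length $n$. He marks each string as accepted or rejected, and reveals nothing about how it was parsed. Alice must then build a device that agrees with the parser on 99% of all strings of length $n$. Her list and her computation must both be polynomial in $n$ and in the size of the parser. Bob might object that a random string is usually gibberish. So in a second version of the game, Alice is tested on strings drawn from a probabilistic grammar that both players know. This grammar need have no relation to the parser.

Can Alice win? If Bob is limited to a deterministic finite automaton and Alice may ask her questions adaptively, she can, by Angluin's algorithm [1]. The same holds for unambiguous finite automata [5]. Passing from automata to grammars has been a goal of query learning since its beginning. The positive results we know either give the learner access to the hidden structure, through queries about nonterminals [2] or parse trees [21], or apply to special families such as the simple deterministic [13] and congruential [6] languages. Kanazawa [16] surveys related work. On the negative side, Angluin and Kharitonov [3] showed under cryptographic assumptions that general context-free grammars cannot be learned in polynomial time with membership queries if the distribution is arbitrary. Without queries, even deterministic finite automata are hard to learn with respect to uniform, assuming local pseudorandom generators [7].

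Jackson's Harmonic Sieve [14] showed how much can be gained by allowing queries and restricting the distribution at the same time: in that model it learns DNF in polynomial time. But the Sieve needs a parity that correlates with the target, and a small pushdown automaton need not have one.

We show that Alice wins both versions of the game. Unambiguous context-free grammars are learnable in polynomial time, using nonadaptive membership queries, with respect to every product distribution (Theorem 9). The same is true with respect to every distribution generated by a given weighted grammar (Theorem 14). We know of no earlier polynomial-time algorithm even for deterministic pushdown automata and the uniform distribution.

Like Jackson, we combine a structural fact about the target with a booster whose weights can be computed at any point. Our fact is this. Cut the input into any four intervals. Then the target is a sum of six *bounded* functions, one for each pair of intervals, and each is a matrix of small rank in its two intervals once the other two are fixed. It follows that the label of a string can be predicted from the labels of strings in which some interval has been overwritten by a stored sample. Those labels depend on fewer symbols of the input, and we predict them recursively.

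The recursion has logarithmic depth, which causes two difficulties. First, the labels supplied to each level contain errors, and they come from several predictors that disagree with one another. Multiplying the error by the size of the grammar at each level would be too costly. We give a matrix predictor for which the factor is an absolute constant. Second, each level multiplies the number of strings whose labels are needed. We control this by using the same predictor to replace a patchwork of samples with a single sample. Every query is then spliced from a constant number of stored strings, apart from a constant number of symbols.

The results have limits. The hypothesis is not a grammar, and the degree of the polynomial is a very large constant. We handle constant ambiguity but not unbounded ambiguity, so our theorems do not subsume Jackson's.

Section 2 contains definitions, and Section 3 presents the booster and the matrix predictor. The main result is proved in Section 4. Section 5 treats ambiguous grammars and Boolean combinations, and Section 6 treats distributions generated by grammars. We end with open questions.

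## 2 Definitions and notation

### 2.1 Grammars

Grammars are in Chomsky normal form over an alphabet $\Sigma$. The *size* of a grammar is its total number of rules, nonterminals and terminals. We fix a length $n\ge1$ and identify a grammar $G$ with the function $f:\Sigma^n\to\{-1,+1\}$ that is $+1$ on the strings $G$ generates. We write $\#G(x)$ for the number of parse trees of $x$. The grammar has *ambiguity at most $k$* if $\#G(x)\le k$ for all $x\in\Sigma^n$, and is *unambiguous* if this holds with $k=1$.

Standard constructions put a grammar into normal form without increasing its ambiguity, and convert a deterministic pushdown automaton into an unambiguous grammar [11]. Both can be carried out with a polynomial increase in size.

The *nodes* of a parse tree are its nonterminal nodes. The *span* of a node is the interval of positions below it. A *piece of type* $(X,I)$ is a parse tree with root label $X$ and span $I$. A *piece of type* $(X,I,X',I')$ is such a tree with the subtree at a node of label $X'$ and span $I'$ removed, leaving a *hole*. The *positions* of the piece are $I$ in the first case and $I\setminus I'$ in the second. Its *size* is the number of its positions.

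### 2.2 The learning model

The learner is given $n$, $\Sigma$, a bound $s$ on the size of the target $f$, and positive $\epsilon$ and $\delta$. It may draw examples $\langle x,f(x)\rangle$ with $x$ distributed according to $D$, and may make *membership queries* for $f(x)$ at strings of its choice. The queries are *nonadaptive* if they are chosen before any label is seen. Let $\mathrm{err}(h)=\Pr_D[h\ne f]$.

A class is *learnable with respect to $D$* if, with probability at least $1-\delta$, the learner outputs a circuit $h$ with $\mathrm{err}(h)\le\epsilon$, in time polynomial in $n$, $s$, $1/\epsilon$ and $\log(1/\delta)$. A *product distribution* has independent coordinates. The learner need not know their marginals.

It is enough to produce a hypothesis of *expected* error at most $\epsilon/4$. Such a hypothesis has error at most $\epsilon/2$ with probability at least $1/2$. We can therefore make $O(\log(1/\delta))$ independent runs and keep the one that does best on $O(\epsilon^{-2}\log(1/\delta))$ fresh examples.

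All inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_1,\|\cdot\|_2$ are averages, taken over $D$ for functions and over the entries for vectors and matrices. The ordinary dot product and Euclidean length are written $\psi\cdot\Phi$ and $|\psi|$. We set $\mathrm{sign}(0)=1$.

### 2.3 Blocks and separability

For use in Section 6 we work in slightly greater generality. The instance space $\Omega$ consists of the assignments to $n$ variables, each with at most $\sigma$ possible values. The variables are the vertices of a known rooted tree in which every vertex has at most three children. A *division into $K$ blocks* is the partition $B_1,\dots,B_K$ obtained by deleting $K-1$ edges. For strings the tree is a path and the blocks are intervals.

An *$(a,b)$-sum of size $m$* is a function $F=\sum_{k=1}^m u_kv_k$, where $u_k$ and $v_k$ take values in $[-1,1]$, $u_k$ does not depend on $B_b$, and $v_k$ does not depend on $B_a$. Both may depend on all the other blocks. These products are real-valued versions of the embedded rectangles used in branching program lower bounds [4]. The sum is *bounded* if $|F|\le1$ everywhere.

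**Definition 1** *A function $f:\Omega\to\{-1,+1\}$ is $(K,\gamma,m)$-separable, where $K\ge2$ and $0<\gamma\le1$, if for every division into $K$ blocks there are bounded $(a,b)$-sums $F_{ab}$ of size $m$ such that*
$$f(x)\sum_{a<b}F_{ab}(x)\ge\gamma\qquad\text{for all }x.$$

The parameters play different roles. The size $m$ will affect only the amount of sampling. The growth of errors will be governed by $K$ and $\gamma$, which are constants in all our applications.

## 3 Two tools

### 3.1 Boosting with bounded weights

As in the Harmonic Sieve, we need a booster whose weights are bounded and can be computed at a point from the label of that point. The following is a standard potential argument; see [12, 15]. Let $W(z)=\min(1,\max(0,1-z))$.

**Lemma 2** *Let $1/\eta$ be a positive integer and $T=\eta^{-2}$. Let $h_0,\dots,h_{T-1}$ take values in $[-1,1]$. Put $Z_0=0$, $Z_{t+1}=Z_t+\eta h_t$ and $w_t=W(fZ_t)$. Then $\mathrm{err}(\mathrm{sign}\,Z_t)\le\mathbf E[w_t]$ for every $t$, and*
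$$\frac1T\sum_{t<T}\langle w_tf,h_t\rangle\le\eta.$$

**Proof:** Wherever $\mathrm{sign}\,Z_t\ne f$ we have $w_t=1$, which gives the first claim. Let $V(z)=\int_z^\infty W$. Then $V\ge0$ and $V(0)=1/2$. Since $V'=-W$ is 1-Lipschitz,
$$V(fZ_{t+1})\le V(fZ_t)-\eta w_tfh_t+\eta^2/2.$$
Taking expectations and summing over $t$ bounds the average in the lemma by $1/(2\eta T)+\eta/2=\eta$. □

### 3.2 Predicting a matrix from two unreliable copies

Suppose that $C'$ and $C''$ are two versions of a matrix. To predict entry $(i,t)$ we may read the columns of $C'$ before column $t$, and the entries of $C''$ above the entry being predicted. We want to do as well as any bounded matrix of small rank. It is essential that the disagreement between the versions be charged with a coefficient that does not depend on the rank.

The procedure `FILL` is shown in Figure 1. It predicts each column of $C''$ by online gradient descent [25] over a list of features. It then removes from the corresponding column of $C'$ a vector, as small as possible in $L_1$, that accounts for the column's correlations with the features. What remains becomes a new feature. Building features from residuals is in the spirit of the weak regularity method [8, 22]. The minimality in $L_1$ is what lets us compare the two versions.

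> **Invocation:** $H\leftarrow\mathtt{FILL}(C',C'')$
> **Input:** $M\times N$ matrices with entries in $[-1,1]$ and columns $c'_t,c''_t$, where $M=66N^4$
> **Output:** An $M\times N$ matrix $H$ with entries in $[-1,1]$
>
> For $t=1,\dots,N$:
>
> 1. Set $\psi\leftarrow0\in\mathbf R^{t-1}$.
> 2. For $i=1,\dots,M$:
>    - Let $\Phi_i=(\phi_1(i),\dots,\phi_{t-1}(i))$ and $z_i=\psi\cdot\Phi_i$.
>    - If $|z_i|\le1$, set $H_{it}=z_i$ and $r_i=0$. Otherwise set $H_{it}=r_i=\mathrm{sign}\,z_i$.
>    - Set $\psi\leftarrow\psi+N^{-2}(C''_{it}-r_i)\Phi_i$.
> 3. By linear programming, find $\rho_t\in[-3,3]^M$ minimizing $\|\rho_t\|_1$ subject to $|\langle c'_t-\rho_t,\phi_j\rangle|\le1/N$ for all $j<t$.
> 4. Let $\phi_t$ be $c'_t-\rho_t$ with each entry rounded toward zero to a multiple of $1/N$.

Figure 1: The matrix predictor. The program in step 3 is feasible, since $\rho_t=c'_t$ satisfies it.

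**Lemma 3** *`FILL` runs in deterministic polynomial time. The entry $H_{it}$ depends only on $c'_1,\dots,c'_{t-1}$ and $C''_{1t},\dots,C''_{i-1,t}$. Let $F_{it}=\sum_{k=1}^m u_k(i)v_k(t)$, where $m\ge1$ and all entries of $F$, $u_k$ and $v_k$ lie in $[-1,1]$. Then*
$$\langle C'',H\rangle\ge\langle C',F\rangle-\|C'-C''\|_1-\frac{38m}{\sqrt N}.$$

**Proof:** The first two claims are clear from the figure. For the inequality, we compare both $H$ and $F$ with the vectors $\rho_t$. Write $H_t$ and $F_t$ for their $t$th columns.

Fix $t$. Let $\theta=N^{-2}$ and $e=c''_t-r$. Considering the cases $|z_i|\le1$, $z_i>1$ and $z_i<-1$ shows that
$$e_iz_i\le1\qquad\text{and}\qquad C''_{it}H_{it}\ge|r_i|+e_iz_i.\tag{1}$$
Every feature has entries in $[-4,4]$, and $|e_i|\le2$. The $i$th update therefore increases $|\psi|^2$ by at most $2\theta e_iz_i+64\theta^2N$. For the final vector $\psi$,
$$0\le|\psi|^2\le2\theta\sum_ie_iz_i+64\theta^2NM\le66\theta M.\tag{2}$$
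In particular the average of $e_iz_i$ is at least $-32/N$, and (1) gives
$$\langle c''_t,H_t\rangle\ge\|r\|_1-32/N.$$

The $j$th coordinate of the final $\psi$ is $\theta M\langle e,\phi_j\rangle$. So (2) also gives $|\langle e,\phi_j\rangle|\le\sqrt{66/(\theta M)}=1/N$. Hence the vector $r+c'_t-c''_t=c'_t-e$, whose entries lie in $[-3,3]$, is feasible in step 3. By minimality, $\|\rho_t\|_1\le\|r\|_1+\|c'_t-c''_t\|_1$. Thus
$$\langle c''_t,H_t\rangle\ge\|\rho_t\|_1-\|c'_t-c''_t\|_1-32/N.\tag{3}$$

On the other hand, because $F$ is bounded,
$$\langle c'_t,F_t\rangle\le\|\rho_t\|_1+\langle\phi_t,F_t\rangle+1/N.\tag{4}$$
The features are nearly orthogonal: steps 3 and 4 give $|\langle\phi_t,\phi_j\rangle|\le5/N$ for $j<t$. Therefore $\|\sum_tv_k(t)\phi_t\|_2^2\le16N+5N$ for each $k$. By Cauchy–Schwarz,
$$\frac1N\sum_t\langle\phi_t,F_t\rangle=\sum_{k=1}^m\Big\langle u_k,\frac1N\sum_tv_k(t)\phi_t\Big\rangle\le\frac{5m}{\sqrt N}.$$
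Averaging (3) and (4) over $t$ completes the proof, since $33/N+5m/\sqrt N\le38m/\sqrt N$. □

## 4 Learning unambiguous grammars with respect to product distributions

We first show that unambiguous grammars are separable. We then build a weak learner that works from unreliable labels, boost it, and apply the result recursively. Throughout this section $D$ is a product distribution.

An unambiguous grammar splits its language into disjoint rectangles, one for each choice of a suitable node in the parse tree. This is familiar from lower bounds [19]. The span of that node varies with the input, but its location relative to four fixed intervals has only a constant number of possibilities.

**Fact 4** *Every unambiguous grammar of size $s$ is $(4,\,1/2,\,sn^2+1)$-separable.*

**Proof:** Fix a division into four intervals. Call a node *minimal* if its span contains a block and the span of no child does. Every parse tree has a minimal node, and distinct minimal nodes have disjoint spans.

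The span of a minimal node meets at most three blocks. This is clear if the node has no children. Otherwise each child meets at most two blocks, since it contains none, and a block contained in the parent meets both children. So every interval $I$ that can be the span of a minimal node contains some block $B_a$ and misses some block $B_b$. Assign $I$ to one such pair $\{a,b\}$.

For such an $I$ and a nonterminal $X$, define two $\{0,1\}$-valued functions.

- $\mathrm{In}_{X,I}(x)=1$ if some piece of type $(X,I)$ agrees with $x$ and has a minimal root.
- $\mathrm{Out}_{X,I}(x)=1$ if some piece with the start symbol as root, span $[1,n]$ and hole $(X,I)$ agrees with $x$, and has no node lying wholly to the left of $I$ whose span contains a block.

The first does not depend on $B_b$, and the second does not depend on $B_a$. Their product is 1 exactly when $x$ has a parse tree whose leftmost minimal node has label $X$ and span $I$. By unambiguity, exactly one product is 1 if $f(x)=1$, and none is otherwise.

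Let $F_{ab}$ be the sum of the products assigned to $\{a,b\}$, minus $1/12$. This is a bounded $(a,b)$-sum of size $sn^2+1$. The six functions add up to $f/2$. □

### 4.1 Weak learning from unreliable labels

Fix a division and two of its blocks $B_a,B_b$. Write an instance as $(x,y,z)$, where $x$ is its value on $B_a$, $y$ its value on $B_b$, and $z$ the rest. A *sample* is an instance drawn independently from $D$.

The procedure `WEAK` is given functions $g',g'':\Omega\to[-1,1]$ and parameters $m,\eta$. It sets $N=\lceil(38m/\eta)^2\rceil$ and $M=66N^4$. It takes $x_1,\dots,x_M$ from block $B_a$ of $M$ samples and $y_1,\dots,y_N$ from block $B_b$ of $N$ further samples. It also chooses a position $(i^*,t^*)$ uniformly at random.

These choices define a hypothesis $h$. To evaluate $h(x,y,z)$, replace $x_{i^*}$ by $x$ and $y_{t^*}$ by $y$, put
$$C'_{it}=g'(x_i,y_t,z),\qquad C''_{it}=g''(x_i,y_t,z),$$
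and run `FILL` until it produces $H_{i^*t^*}$. This is the value of $h$. By Lemma 3, the evaluation reads $g'$ only at points whose block $B_b$ comes from a sample. It reads $g''$ only at points whose block $B_a$ comes from a sample.

**Lemma 5** *For every $g:\Omega\to[-1,1]$ and every bounded $(a,b)$-sum $F$ of size $m$,*
$$\mathbf E\langle g,h\rangle\ge\langle g,F\rangle-2\|g-g'\|_1-2\|g-g''\|_1-\eta,$$
*where the expectation is over the choices of `WEAK`.*

**Proof:** Draw $(x,y,z)$ from $D$. After the replacement, the $x_i$, the $y_t$, $z$ and $(i^*,t^*)$ are still mutually independent, and each $(x_i,y_t,z)$ has distribution $D$. Hence $\mathbf E\langle g'',h\rangle=\mathbf E\langle C'',H\rangle$. Apply Lemma 3 to the matrix $F(x_i,y_t,z)$ and take expectations:
$$\mathbf E\langle g'',h\rangle\ge\langle g',F\rangle-\|g'-g''\|_1-\eta.$$
Since $|h|\le1$ and $|F|\le1$, the lemma follows from the triangle inequality. □

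### 4.2 Strong learning from unreliable labels

We now boost `WEAK`. The target is not available at the points where labels are needed. In its place we use one *advice function* $A_a$ for each block, and consult it only when that block comes from a sample. The advice also replaces the target in the boosting weights. Figure 2 gives the procedure.

> **Invocation:** $A\leftarrow\mathtt{LIFT}(B_1,\dots,B_K;\,A_1,\dots,A_K;\,m,\eta)$
> **Input:** A division; functions $A_a:\Omega\to\{-1,+1\}$; $m$; $\eta$ with $1/\eta$ an integer
> **Output:** A function $A:\Omega\to\{-1,+1\}$
>
> 1. Set $T=\eta^{-2}$ and $Z_0\equiv0$.
> 2. For $t=0,\dots,T-1$:
>    - Choose a pair $a<b$ uniformly at random.
>    - Define $g'\equiv A_bW(A_bZ_t)$ and $g''\equiv A_aW(A_aZ_t)$.
>    - Obtain $h_t$ from `WEAK` on $B_a,B_b,g',g''$, using fresh samples.
>    - Define $Z_{t+1}\equiv Z_t+\eta h_t$.
> 3. Return $\mathrm{sign}\,Z_t$ for a uniformly random $t<T$.

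Figure 2: Boosting from advice. The functions are only defined here, and are evaluated on demand.

`LIFT` draws $L=T(M+N)$ samples, a number polynomial in $m/\eta$. The *grid* of an instance $p$ is the set of at most $(L+1)^K$ instances in which each block is copied from $p$ or from one of these samples.

**Lemma 6** *Let $f$ be $(K,\gamma,m)$-separable. Then the output of `LIFT` satisfies*
$$\mathbf E[\mathrm{err}(A)]\le\frac{2K^2}{\gamma}\Big(\eta+\sum_a\mathrm{err}(A_a)\Big).$$
*For fixed $K$, the value $A(p)$ can be computed in time polynomial in $L$ and the length of an instance. The computation reads each $A_a$ only at points of the grid of $p$ whose block $B_a$ comes from a sample.*

**Proof:** Let $\alpha=\sum_a\mathrm{err}(A_a)$. Condition on the rounds before round $t$, and let $g=w_tf$ with $w_t$ as in Lemma 2. The function $g'$ equals $g$ wherever $A_b=f$, and differs from it by at most 2 elsewhere. The same holds for $g''$ and $A_a$. So $\|g-g'\|_1+\|g-g''\|_1\le2\alpha$.

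Separability gives $\sum_{a<b}\langle g,F_{ab}\rangle\ge\gamma\mathbf E[w_t]$, and there are fewer than $K^2/2$ pairs. By Lemma 5,
$$\mathbf E\langle w_tf,h_t\rangle\ge\frac{2\gamma}{K^2}\mathbf E[w_t]-4\alpha-\eta.$$
Remove the conditioning and average over $t$. By Lemma 2 the left side is then at most $\eta$. The average of $\mathbf E[w_t]$ is therefore at most $(K^2/\gamma)(2\alpha+\eta)$, and this average bounds the expected error of $A$.

To evaluate $A(p)$, tabulate $Z_0,Z_1,\dots$ on the whole grid of $p$. The grid is closed under overwriting a block by a sample. So $h_t$ can be computed on the grid from the table of $Z_t$ and the permitted advice values. The numbers stay short, since each round multiplies their common denominator by at most $N^4/\eta$. □

### 4.3 Removing the advice

The advice will be supplied by further calls to `LIFT`. To choose their divisions we need a simple fact about trees.

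**Lemma 7** *Let $q\ge1$ be an integer, and suppose at least $3Kq$ variables are marked. Then we can efficiently find a division into $K$ blocks, each containing at least $q$ marked variables.*

**Proof:** Take a lowest vertex whose subtree has at least $q$ marks. That subtree has at most $3(q-1)+1<3q$ marks. Cut it off and repeat, $K-1$ times in all. At least $6q$ marks are present before each cut, so the vertex chosen is never the root. At least $3q$ marks remain at the end. □

**Theorem 8** *Fix $K$ and $\gamma$. The $(K,\gamma,m)$-separable functions can be learned with respect to any product distribution, using nonadaptive membership queries, in time polynomial in $n$, $m$, $\sigma$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** We build a recursion tree of *stages* $(S,Q)$. Here $S$ is the set of variables that may still hold values from the input. The set $Q$ consists of the edges at which values from different sources may meet. The first stage has all variables in $S$, and $Q=\emptyset$. If $|S|<3K$, the stage is *final*. Otherwise we choose a division by Lemma 7, in one of two ways.

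- *Shrinking.* If $|Q|<6K^2$, mark the variables of $S$ and take $q=\lfloor|S|/(3K)\rfloor$.
- *Merging.* If $|Q|\ge6K^2$, mark the lower endpoints of the edges of $Q$ and take $q=2K$.

The stage has a child $(S\setminus B_a,Q_a)$ for each block $B_a$. We obtain $Q_a$ from $Q$ by adding the $K-1$ edges of the division and deleting all edges with both ends in $B_a$.

*Depth.* A shrinking stage multiplies $|S|$ by at most $1-1/(6K)$ and adds at most $K-1$ edges to $Q$. At a merging stage each block contains at least $2K-1$ edges of $Q$, so $|Q|$ falls by at least $K$. By induction $|Q|\le6K^2+K-2$ at every stage, and merging stages are never consecutive. The depth is thus at most $d=\lceil12K\ln n\rceil+2$. The number of stages is at most $K^{d+1}$, which is polynomial in $n$.

*Accuracy.* We associate with each stage a function on all of $\Omega$. At a final stage it is $f$. At any other stage it is the result of applying `LIFT`, with fresh randomness, to the division of the stage and the functions of its children. The hypothesis is the function of the first stage.

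Let $e_j$ be the largest expected error at a stage of height at most $j$. Then $e_0=0$, and Lemma 6 gives
$$e_{j+1}\le(2K^2/\gamma)(\eta+Ke_j).$$
Hence $e_j\le\Lambda^j\eta$, where $\Lambda=4K^3/\gamma$. We take $1/\eta=\lceil4\Lambda^d/\epsilon\rceil$, so that the hypothesis has expected error at most $\epsilon/4$. Because $\Lambda$ is a constant and $d=O(\log n)$, the quantity $1/\eta$ is polynomial in $n/\epsilon$. The set $R$ of all samples drawn at all stages therefore has polynomial size.

*Evaluation.* Fix an input $x$. The *segments* of a stage $(S,Q)$ are the components left when the edges of $Q$ are deleted. Call an instance $p$ *admissible* for the stage if, on every segment, either $p$ agrees with a member of $R$, or the segment lies in $S$ and $p$ agrees with $x$. There are at most $(|R|+1)^{6K^2+K}$ admissible instances, and $x$ is admissible for the first stage.

Suppose $p$ is admissible for $(S,Q)$, and let $p'$ be a point of its grid whose block $B_a$ comes from a sample. We claim that $p'$ is admissible for the $a$th child. One segment of that child is $B_a$, where $p'$ agrees with a sample. Every other segment lies in a single old segment and in a single block other than $B_a$, so $p'$ agrees there with a sample or with $p$. This proves the claim.

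By Lemma 6, we can therefore tabulate the function of each stage on its admissible instances, working upward from the final stages. This takes polynomial time once the tables of the final stages are known.

*Queries.* For each final stage $(S,Q)$, the learner forms every instance that agrees with a member of $R$ on each segment. It then changes the variables of $S$ in all possible ways and queries the results. This takes at most $|R|^{6K^2+K}\sigma^{3K}$ queries for the stage, and covers its admissible instances for every input $x$. The queries depend only on the unlabeled samples. With the answers and the random choices stored, the evaluation procedure is a deterministic circuit of polynomial size. □

Together with Fact 4, this gives our main result.

**Theorem 9** *Unambiguous context-free grammars, and in particular deterministic pushdown automata, are learnable with respect to every product distribution using nonadaptive membership queries.*

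### 4.4 Comparison with earlier algorithms

For even $n$, consider the function $\sum_{i\le n/2}x_ix_{n+1-i}\bmod2$. A deterministic pushdown automaton of size $O(n)$ computes it. All its Fourier coefficients have magnitude $2^{-n/2}$, so the Goldreich–Levin algorithm [10] offers the Harmonic Sieve no useful weak hypothesis. Across the middle of the string its matrix is a Hadamard matrix, so no small deterministic finite automaton approximates it either. We avoid both obstacles by asking for small rank only after other blocks have been fixed.

Karchmer [17] used queries on product sets to turn communication protocols into agnostic learners, with running times exponential in $n$ but well below $2^n$. The closest technique to ours is Gheorghiu's Cartesian grid [9], developed for agnostic learning of DNF. There too, the predictions of one step become the labels of the next. Each step of that method has a single source of labels, and the number of queries is exponential in the number of blocks. In our setting the useful pair of blocks depends on the hidden parse tree, so several sources must be reconciled. This is the purpose of Lemma 3. The merging stages keep the number of queries polynomial.

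## 5 Learning other representation classes

We now allow constant ambiguity and Boolean combinations. The resulting class contains languages that are not context-free. Different parse trees may favor different pairs of blocks, so we need more than Fact 4. We show that one parse tree links only linearly many of the quadratically many pairs of blocks. A constant number of trees then leave some pair unlinked. This way of counting pairs goes back to Yao and Rivest [24].

**Fact 10** *Let $G$ have size $s$, and partition $[1,n]$ into $J$ intervals. Then $\#G$ is a sum of at most $(sn^3+1)^{2J}$ terms. Each term is a product of at most $4J$ nonnegative integer-valued functions, each depending on at most two of the intervals.*

**Proof:** In a parse tree, mark the lowest common ancestor of the two positions adjacent to each boundary between intervals. Close the marked set under lowest common ancestors. At most $2(J-1)$ nodes are marked. The *skeleton* of the tree records, for each marked node, its rule and the spans of its children. There are at most $(sn^3+1)^{2J}$ skeletons.

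Removing the rule applications at the marked nodes leaves at most $4J$ pieces, whose types are determined by the skeleton. No piece has two holes, since their lowest common ancestor would be marked. Two adjacent positions of a piece have their lowest common ancestor at an unmarked node of that piece, so no boundary separates them. The positions of a piece therefore meet at most two of the intervals, one on each side of the hole.

Replacing the pieces by any others of the same types gives a tree with the same skeleton, because the recorded nodes keep their spans and those of their children. So the number of parse trees of $x$ with a given skeleton is the product, over its types, of the number of pieces of that type that agree with $x$. Summing over skeletons gives $\#G(x)$. □

We state the consequence in a form that also serves in the next section. Call a map $\Gamma:\Omega\to\Sigma^n$ *$(K,q)$-local* if, for every division into $K$ blocks, $\Omega$ can be partitioned into at most $q$ sets with the following properties.

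1. Each set is a Cartesian product of sets of values for the $K$ blocks.
2. For each set there is a partition of $[1,n]$ into at most $4K$ intervals such that, within the set, the output of $\Gamma$ on each interval depends on only one block.

The identity map on strings is $(K,1)$-local for every $K$.

**Lemma 11** *Fix positive integers $r$ and $k$, and let $K=32rk+2$. There is a constant $\gamma>0$ with the following property. If $f$ is a Boolean function of $r$ grammars of size at most $s$ and ambiguity at most $k$, and $\Gamma$ is $(K,q)$-local, then $f\circ\Gamma$ is $(K,\gamma,m)$-separable with $m\le q\cdot\mathrm{poly}(n,s)$.*

**Proof:** The value of $f$ is determined by the counts $\#G_1,\dots,\#G_r\in\{0,\dots,k\}$. By interpolation, $f=\sum_Y\lambda_YY$, where $Y$ ranges over the $(k+1)^r$ monomials of degree at most $k$ in each count. We have $\sum_Y|\lambda_Y|\le\lambda$ for a constant $\lambda\ge1$ depending only on $r$ and $k$. Each $Y$ takes integer values between $0$ and $\beta=k^{rk}$.

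Fix a division and a monomial $Y$. On each of the $q$ product sets, expand each count in $Y$ by Fact 10, with $J\le4K$. Multiply out, and multiply by the indicator of the set. This writes $Y\circ\Gamma$ as a sum of $q\cdot\mathrm{poly}(n,s)$ terms. Each term is a product of nonnegative integer-valued factors. At most $16rkK$ of the factors depend on two blocks, and the rest depend on at most one.

Since $16rkK<K(K-1)/2$, each term has a pair $a<b$ such that no factor depends on both $B_a$ and $B_b$. Assign the term to such a pair. It can be written $uv$, with $u$ independent of $B_b$ and $v$ independent of $B_a$. All terms are nonnegative, so $uv\le\beta$. As $u$ and $v$ are integers, capping each at $\beta$ does not change their product.

Let $Y_{ab}$ be the sum of the terms assigned to $(a,b)$. Then $0\le Y_{ab}\le\beta$, and $Y_{ab}/\beta^2$ is a bounded $(a,b)$-sum. Put $\gamma=1/(\lambda\beta^2)$ and $F_{ab}=\gamma\sum_Y\lambda_YY_{ab}$. These are bounded $(a,b)$-sums of the required size, and they add up to $\gamma\,(f\circ\Gamma)$. □

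Taking $\Gamma$ to be the identity and applying Theorem 8, we obtain the following.

**Theorem 12** *For all constants $r$ and $k$, Boolean functions of $r$ context-free grammars of ambiguity at most $k$ are learnable with respect to every product distribution using nonadaptive membership queries.*

## 6 Learning with respect to distributions generated by grammars

We turn to the second version of the game. A *weighted grammar* $H$ has a nonnegative rational weight on each rule. The weight of a tree or piece is the product of the weights of its rules. Suppose that some parse tree with $n$ leaves has positive weight. Let $D_H$ be the distribution of the string derived by such a tree, chosen with probability proportional to its weight.

These distributions include probabilistic context-free grammars conditioned on length, hidden Markov models, and the uniform distribution on the length-$n$ strings of an unambiguous grammar. They can be far from product distributions, as the uniform distribution on palindromes shows.

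We will express $D_H$ as the image of a product distribution under a local map. The construction uses the classical balancing of parse trees [18, 20, 23]. We allow coins of rational bias, which fair coins simulate with exponentially small error.

**Lemma 13** *Given $H$ and $n$, we can construct in polynomial time a tree of variables, a product distribution $\mu$ on their values, and a polynomial-time map $\Gamma$ into $\Sigma^n$, such that:*

1. *The number of variables and the number of values of each are polynomial.*
2. *If $\omega$ is drawn from $\mu$, then $\Gamma(\omega)$ has distribution $D_H$.*
3. *Given $x$ in the support of $D_H$, we can sample from $\mu$ conditioned on $\Gamma(\omega)=x$ in polynomial time.*
4. *For every constant $K$, the map $\Gamma$ is $(K,q)$-local with $q$ polynomial.*

*Here "polynomial" means polynomial in $n$ and the description length of $H$.*

**Proof:** We first describe how to split a piece of $H$ of size $\ell\ge1$. If the piece has size 1 and no hole, its *outcome* is its terminal symbol. Otherwise we select a node $v$. In a piece without a hole, $v$ is the lowest node spanning more than $\ell/2$ of the positions of the piece. In a piece with a hole, $v$ is the lowest proper ancestor of the hole with this property. The outcome consists of the rule at $v$ and the spans of its children. Removing this rule application leaves three pieces, one above $v$ and one at each child.

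The original type and the outcome determine the three new types. Whether $v$ is the selected node depends only on the spans. So the pieces of a given type and outcome correspond exactly to the triples of pieces of the three types, and their weights multiply along with the weight of the rule. We can thus sample a piece in proportion to its weight by choosing its outcome with the right probability and then sampling three pieces independently.

The three pieces have size at most $\ell/2$, with one exception. If the original piece has a hole, the child that does not contain it may have size up to $\ell$. That child has no hole, so sizes are at least halved every two steps. The recursion therefore fits in a complete ternary tree of depth $2\lceil\log_2n\rceil+1$, whose vertices we call *sites*. There are polynomially many sites, types and outcomes. The same recursion computes the total weight of each type by dynamic programming, and hence the outcome probabilities.

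Create one variable for each site and each type of positive size and positive total weight. Its values are the outcomes of positive probability for that type, and $\mu$ draws them independently with those probabilities. Arrange the variables of each site in a path, and attach the paths of its three child sites to the last variable. The map $\Gamma$ runs the sampler from the type of a full parse tree. At each site it reads only the variable for the type that arrives there. This proves claims 1 and 2.

For claim 3, sample a parse tree of $x$ in proportion to its weight, by the usual dynamic program over substrings. Split it recursively, and give the resulting outcomes to the variables that would be read. Draw all other variables independently from $\mu$. This is the correct conditional distribution, because producing a given tree constrains only the variables that are read.

For claim 4, regard the computation of $\Gamma$ as passing messages down the edges. The message entering a variable is the type at its site, together with the outcome if it has already been read. At a site with nothing to sample, the message is "idle." There are polynomially many messages. Each variable computes its outgoing messages from its value and its incoming message, and a variable that supplies a terminal outcome writes that symbol. The set of positions written below an edge is determined by the message on the edge. It is either empty or the set of positions of the type, so it is a union of at most two intervals.

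Given a division, partition $\Omega$ according to the messages on its $K-1$ edges. Each part is a Cartesian product, since the only condition on a block is that it turn its incoming message into its outgoing ones. Within a part, the $K-1$ sets of positions have at most $4(K-1)$ endpoints. These cut $[1,n]$ into at most $4K$ intervals. Each interval is written by a single block, and with the messages fixed its symbols depend only on that block. □

**Theorem 14** *Fix $r$ and $k$. Given a weighted grammar $H$, Boolean functions of $r$ context-free grammars of ambiguity at most $k$ can be learned with respect to $D_H$ using nonadaptive membership queries. The time is polynomial in $n$, $s$, the description length of $H$, $1/\epsilon$ and $\log(1/\delta)$. Every query lies in the support of $D_H$.*

**Proof:** By Lemmas 11 and 13, $f\circ\Gamma$ is $(K,\gamma,m)$-separable with $K$ and $\gamma$ constant and $m$ polynomial. We can sample from $\mu$ ourselves. A query to $f\circ\Gamma$ takes one query to $f$, at a string of positive weight. So Theorem 8 gives a circuit $h$ whose expected error for $f\circ\Gamma$ with respect to $\mu$ is at most $\epsilon/8$.

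On input $x$, draw $\omega$ as in claim 3 of Lemma 13 and output $h(\omega)$. If $x$ is outside the support, output $-1$. When $x$ has distribution $D_H$, the assignment $\omega$ has distribution $\mu$ and $f(x)=f(\Gamma(\omega))$. The expected error is thus at most $\epsilon/8$.

Implement the conditional sampler with polynomially many fair bits, to within statistical distance $\epsilon/8$. Choose those bits once and store them in the hypothesis. The result is a deterministic circuit of expected error at most $\epsilon/4$, which suffices by Section 2.2. □

The theorem assumes no relation between the parse trees of $H$ and those of the target.

## 7 Further work

The main question left open is whether all context-free grammars are learnable in polynomial time with respect to uniform using membership queries. A positive answer would contain both Theorem 9, for the uniform distribution, and Jackson's theorem on DNF. Our proof needs a constant margin $\gamma$, and the margin we obtain shrinks as the ambiguity grows. An agnostic version of Theorem 9 would be a useful step, since boosting would then handle unions of polynomially many unambiguous grammars.

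Theorem 14 assumes that the grammar generating the examples is known. Can polynomial time be retained when the learner sees only the examples? It would also be interesting to find an algorithm of modest degree, or one whose hypothesis reveals some of the structure of the target grammar.
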